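# A Short Proof by Rounding for the Linear Dynamic Lot Size Problem with Minimum Order Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okhrin and Richter (2010) studied uncapacitated single item lot sizing with a constant minimum order quantity, constant holding costs, no setup costs, and zero initial and final inventory. Their main theorem says that their disseminating algorithm assembles an optimal plan from optimal solutions of minimal sub-problems. This note gives a short, self-contained proof, with two small corrections to the loop control of the algorithm. The proof rests on one observation: optimal cumulative production is cumulative demand rounded up to a set of well-separated levels. Both the explicit solution of a minimal sub-problem and the bound on its horizon follow in a few lines. Demands may be any non-negative real numbers whose sum is at least the minimum order quantity.

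**Keywords:** lot sizing, minimum order quantity, rounding, dynamic programming

## 1 Introduction

A planner who wants to avoid small lots can forbid them instead of charging a setup cost. The task is then to meet demand with as little inventory as possible, using lots of size at least $L$. Okhrin and Richter (2010) solve this problem by cutting the horizon into minimal sub-problems. Their Theorem 2 bounds the length of such a piece, and their Theorem 3 solves it explicitly. Their main result, Theorem 4, shows that a dynamic programme based on these facts finds an optimal plan.

This note proves all three theorems from the definitions. Instead of following the lots period by period, it records only the set of values taken by cumulative production. These values are at least $L$ apart. Once they are chosen, the best plan rounds each cumulative demand up to the next value, so the timing of production needs no separate analysis.

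Section 2 compares this argument with earlier ones, and Section 3 states the model. Rounding is introduced in Section 4 and applied to minimal sub-problems in Section 5. The main theorem is in Section 6, followed by conclusions in Section 7. All proofs are in the Appendix.

## 2 Literature Overview

Decomposition at periods of zero inventory goes back to Wagner and Whitin (1958) and Florian and Klein (1971). Anderson and Cheah (1993) obtained a generalised zero-inventory property for minimum batch sizes. The closest work is Okhrin and Richter (2010), with a journal version in 2011. Minimal sub-problems, critical periods, the critical solution and the algorithm are all theirs. Their 2010 proof imports the theorem of Anderson and Cheah, treats the two types of critical period separately, checks feasibility of the critical solution by calculation, and then excludes deviations from it in both directions.

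More general models are studied by Hellion et al. (2012), Park and Klabjan (2015) and Mehiri et al. (2026). The last of these papers reviews the other two and gives a short extreme point proof that a regeneration interval needs at most one lot strictly between the production bounds. That fact alone does not locate the exceptional lot, determine the production periods or bound the horizon.

The tools used below have precedents. Cumulative production levels serve as states in Kırca (1990) and Mehiri et al. (2026). Lowering a level, as in Lemma 2, is the classical exchange that postpones part of a lot. If cumulative demands are read as release dates and levels as batch starting times, rounding assigns each job to the first available batch. Lowering a level is then the left shift familiar from scheduling identical jobs (see Baptiste, 2000) and from dispatching a shuttle with a minimum time between departures.

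The contribution here is the way rounding is used: an optimal plan must stay unchanged when its set of levels is *enlarged*. Adding multiples of $L$ gives the critical solution, and trying to add a single cumulative demand gives the horizon bound.

## 3 Problem Formulation

Let $L>0$ and $d_1,\dots,d_T\ge0$ be real numbers. Write $d_{it}=d_i+\dots+d_t$, with empty sums equal to zero. With production $X_j$ and end-of-period inventory $I_j$, the problem is

$$
\begin{aligned}
\min\ &\sum_{j=1}^T I_j\\
&I_j=I_{j-1}+X_j-d_j\ge 0,\qquad X_j\in\{0\}\cup[L,\infty),\qquad j=1,\dots,T,\\
&I_0=I_T=0.
\end{aligned}\tag{1}
$$

This is problem (6) of Okhrin and Richter, without their assumption of integer data. Their bound $X_j\le d_{jT}$ is redundant, since $X_j+\dots+X_T=d_{jT}-I_{j-1}$.

Assume throughout that $d_{1T}\ge L$. Otherwise the problem is infeasible or has no demand at all.

## 4 Sub-Problems

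The *sub-problem* $SP_{it}$ is problem (1) on periods $i,\dots,t$, with $I_{i-1}=I_t=0$. Following Okhrin and Richter, call it *solvable* if $d_{it}\ge L$. Its feasible set is then non-empty and compact, so it has an optimal value $\hat I_{it}$. All other sub-problems are discarded by setting $\hat I_{it}=\infty$. Concatenating plans gives

$$
\hat I_{it}\le \hat I_{ik}+\hat I_{k+1,t},\qquad i\le k<t.\tag{2}
$$

Fix a solvable $SP_{it}$. For $i-1\le j\le t$ put

$$
D_j=d_{ij},\qquad k_j=\lfloor D_j/L\rfloor,\qquad P_j=X_i+\dots+X_j .
$$

A plan is identified with the sequence $P$, and its inventories are $I_j=P_j-D_j$.

**Definition.** A *ladder* is a subset of $[0,D_t]$ that contains $0$ and $D_t$ and whose distinct elements differ by at least $L$. For a ladder $S$ and $0\le x\le D_t$, let $\lceil x\rceil_S$ be the least element of $S$ that is at least $x$.

The values of any feasible plan form a ladder. Conversely, each ladder determines a best plan.

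**Lemma 1 (rounding).** *For every ladder $S$, the sequence $\lceil D_j\rceil_S$ is a feasible plan. Any optimal plan whose values all lie in $S$ equals this sequence.*

## 5 Minimal Sub-Problems

**Definition.** A solvable sub-problem $SP_{it}$ is *minimal* if (2) is strict for every $k$ with $i\le k<t$.

**Lemma 2 (levels).** *Let $S$ be the set of values of an optimal plan of a minimal sub-problem $SP_{it}$. Then*

*a) if $0<D_j<D_t$, the set $S\cup\{D_j\}$ is not a ladder, and in particular $D_j\notin S$;*

*b) $S=\{0,L,\dots,(m-1)L,D_t\}$ for some integer $m$ with $1\le m\le k_t$.*

A period $j\ge i$ is *critical of the first type* if $d_{ij}$ is a positive multiple of $L$. It is *critical of the second type* if $\lfloor d_{ij}/L\rfloor-\lfloor d_{i,j-1}/L\rfloor\ge2$. Okhrin and Richter consider the earliest period of each type, but the next theorem holds for all of them. Let $J$ be the first period with $D_J>(k_t-1)L$.

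**Theorem 1 (critical periods).** *Every critical period $j\le t$ of a minimal sub-problem $SP_{it}$ satisfies $d_{j+1,t}<L$ and $j\ge J$. If it is of the second type, then $j=J$.*

For a start $i$ with $d_{iT}\ge L$, let $j^*$ be the earliest critical period in $i,\dots,T$, and define

$$
t_i^-=\min\{r\ge i: d_{ir}\ge L\},\qquad t_i^+=\max\{r: j^*\le r\le T,\ d_{j^*+1,r}<L\}.
$$

If there is no critical period, put $t_i^+=T$. By Theorem 1, every minimal sub-problem satisfies

$$
t_i^-\le t\le t_i^+.\tag{3}
$$

## 6 Solution Algorithm

The *critical solution* of a solvable sub-problem is the plan

$$
\tilde P_j=\lceil D_j\rceil_G,\qquad G=\{0,L,\dots,(k_t-1)L,D_t\}.\tag{4}
$$

Its inventory is $L\lceil D_j/L\rceil-D_j$ for $j<J$ and $d_{j+1,t}$ for $j\ge J$. It is therefore solution (11) of Okhrin and Richter, and $J$ is its last production period. Denote its cost by $\tilde I_{it}$. For example, $L=7$ and demands $5,8,1,4$ give $G=\{0,7,18\}$, cumulative production $7,18,18,18$ and cost $11$.

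**Theorem 2 (critical solution).** *The critical solution of a solvable sub-problem is feasible. If the sub-problem is minimal, it is the unique optimal solution.*

With $i_{\max}=\max\{i:d_{iT}\ge L\}$, the *disseminating algorithm* is the following.

> **Step 1.** Set $F_0:=0$, $F_1:=\dots:=F_T:=\infty$, $i:=1$ and $t:=t_1^-$.
>
> **Step 2.** If $F_{i-1}+\tilde I_{it}\le F_t$, set $F_t:=F_{i-1}+\tilde I_{it}$ and $i(t):=i-1$.
>
> **Step 3.** If $t<t_i^+$, increase $t$ by one, replace it by $T$ if now $t\ge i_{\max}$, and go to Step 2.
>
> **Step 4.** Set $i:=\max\{i,t_1^-\}+1$. If $i>i_{\max}$, stop. Otherwise set $t:=t_i^-$, replace it by $T$ if $t\ge i_{\max}$, and go to Step 2.

The output is read backwards from $t=T$. Use the critical solution on periods $i(t)+1,\dots,t$, replace $t$ by $i(t)$, and repeat until $t=0$.

**Theorem 3 (optimal solution).** *If $d_{1T}\ge L$, the output of the disseminating algorithm is optimal for problem (1). Each of its blocks is the optimal solution of a minimal sub-problem.*

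Three details relate this statement to algorithm (13) of the discussion paper.

- Step 2 there is written with $\hat I_{it}$, while the authors' computations use $\tilde I_{it}$. The proof below covers both choices.
- The update of $i$ in Step 4 must use $t_1^-$, as the authors' Table 1 does, rather than $t_i^-$. With $t_i^-$, the instance $L=2$, $d=(2,1,2)$ would skip the start $i=3$ and miss the optimum $X=(3,0,2)$.
- The stopping test above also covers the case in which the first update of $i$ jumps over $i_{\max}$.

Step 2 is executed at most $(a+1)T$ times, where $a=\max_i(t_i^+-t_i^-)$. The weights are

$$
\tilde I_{it}=\sum_{j=i}^{J-1}L\lceil D_j/L\rceil+(t-J+1)D_t-\sum_{j=i}^tD_j .
$$

For fixed $i$, the period $J$ does not decrease as $t$ grows, so running sums give all these weights in $O(T)$ operations. The whole algorithm thus takes $O(T^2)$ operations, counting rounding to an integer as one operation. For integer data its output is integral.

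## 7 Conclusions

One rounding lemma gives the feasibility of the critical solution, identifies it with the optimum, and handles both types of critical period. The only exchange argument needed is the lowering of a single level, and no structural theorem is imported. The proof also shows that a minimal sub-problem has a unique optimum and that the data need not be integers.

## Appendix

**Proof of Lemma 1.** The sequence $\lceil D_j\rceil_S$ is non-decreasing, runs from $0$ to $D_t$ and is never below $D_j$. Each of its increments is zero or at least $L$. Hence it is feasible. Any feasible $P$ with values in $S$ satisfies $P_j\ge\lceil D_j\rceil_S$ for all $j$, and so costs strictly more unless equality holds throughout. $\square$

**Proof of Lemma 2.** Let $P$ be the optimal plan.

a) Suppose that $S\cup\{D_j\}$ is a ladder. Then $D_j\ge L$ and $D_t-D_j\ge L$, so $SP_{ij}$ and $SP_{j+1,t}$ are solvable. Lemma 1 for this ladder gives $P_j=D_j$. Thus $P$ splits into feasible plans for these two sub-problems, and $\hat I_{ij}+\hat I_{j+1,t}\le\hat I_{it}$. This contradicts minimality.

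b) Write $S=\{0=s_0<\dots<s_m=D_t\}$ and let $0<r<m$. By a), every period with $P_j=s_r$ has positive inventory. If $s_r-s_{r-1}>L$, lowering $s_r$ slightly in all these periods keeps the plan feasible and reduces its cost. Hence $s_r=rL$ for all $r<m$. Finally, $D_t\ge s_{m-1}+L=mL$ gives $m\le k_t$. $\square$

**Proof of Theorem 1.** Take an optimal plan $P$, with $S$ and $m$ as in Lemma 2. Consider a period $j$ with $L\le D_j\le D_t-L$. By Lemma 2a), $D_j\notin S$. Also $D_j<mL$, since otherwise $S\cup\{D_j\}$ would be a ladder. Hence $(k_j-1)L$ and $k_jL$ belong to $S$, and

$$
k_jL<D_j\le P_j .
$$

So $j$ is not of the first type. Moreover, $P$ must take the value $k_jL$ before period $j$. By Lemma 1, $\lceil D_{j-1}\rceil_S=P_{j-1}\ge k_jL$, which forces $D_{j-1}>(k_j-1)L$. So $j$ is not of the second type either.

A critical period has $D_j\ge L$, and must therefore satisfy $D_j>D_t-L\ge(k_t-1)L$. This gives $d_{j+1,t}<L$ and $j\ge J$. If $j>J$, then $k_{j-1}\ge k_t-1\ge k_j-1$, which excludes the second type. $\square$

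**Proof of Theorem 2.** The set $G$ in (4) is a ladder. If the sub-problem is minimal, then $G$ contains the values of every optimal plan, by Lemma 2b). Both claims now follow from Lemma 1. $\square$

**Proof of Theorem 3.** Put $V_0=0$ and $V_t=\hat I_{1t}$, and let

$$
R=\{0,T\}\cup\{t: t_1^-\le t<i_{\max}\}=\{0,T\}\cup\{t: d_{1t}\ge L,\ d_{t+1,T}\ge L\}.
$$

The algorithm runs in increasing order through the starts $i\le T$ with $i-1\in R$. For each start it examines only solvable sub-problems, including all those with $t\in R$ that satisfy (3). The value $F_{i-1}$ is already final when start $i$ is reached.

We show by induction on $t\in R\setminus\{0\}$ that, at termination, $F_t=V_t$, $i(t)\in R$, and $SP_{i(t)+1,t}$ is minimal. By the induction hypothesis, Theorem 2 and (2), every candidate for $F_t$ in Step 2 has the form

$$
V_{i-1}+\tilde I_{it}\ \ge\ V_{i-1}+\hat I_{it}\ \ge\ V_t.\tag{5}
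$$

Choose the largest $i\le t$ with $V_{i-1}+\hat I_{it}=V_t$. It exists because $i=1$ qualifies. Since $V_t$ is finite, so are both summands. Hence $SP_{it}$ is solvable and $i-1\in R$. It is also minimal, because equality in (2) at some $k$ would give

$$
V_t=V_{i-1}+\hat I_{ik}+\hat I_{k+1,t}\ \ge\ V_k+\hat I_{k+1,t}\ \ge\ V_t,
$$

and the larger index $k+1$ would qualify.

By (3), the pair $(i,t)$ is therefore examined, and by Theorem 2 its candidate equals $V_t$. By (5) and the choice of $i$, no candidate is smaller and every later one is larger. Since Step 2 accepts ties, the algorithm ends with $F_t=V_t$ and $i(t)=i-1$. This completes the induction.

Tracing back from $T$ now yields minimal sub-problems. Their critical solutions are optimal by Theorem 2, and together they form a feasible plan of cost $F_T=\hat I_{1T}$. $\square$

## References

[1] Anderson, E.J., Cheah, B.S., 1993. Capacitated lot-sizing with minimum batch sizes and setup times. International Journal of Production Economics 30–31, 137–152.

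[2] Baptiste, P., 2000. Batching identical jobs. Mathematical Methods of Operations Research 52, 355–367.

[3] Florian, M., Klein, M., 1971. Deterministic production planning with concave costs and capacity constraints. Management Science 18, 12–20.

[4] Hellion, B., Mangione, F., Penz, B., 2012. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. European Journal of Operational Research 222, 10–16.

[5] Kırca, Ö., 1990. An efficient algorithm for the capacitated single item dynamic lot size problem. European Journal of Operational Research 45, 15–24.

[6] Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

[7] Okhrin, I., Richter, K., 2010. The linear dynamic lot size problem with minimum order quantities. Discussion Paper 283, European University Viadrina Frankfurt (Oder). Journal version: International Journal of Production Economics 133 (2011), 688–693.

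[8] Park, Y.W., Klabjan, D., 2015. Lot sizing with minimum order quantity. Discrete Applied Mathematics 181, 235–254.

[9] Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89–96.
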